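# The S-bitmap Error Formula by Counting Pairs

Claude

*Autonomous unpublished manuscript*

## Abstract

The self-learning bitmap (S-bitmap) of Chen, Cao, Shepp and Nguyen estimates the number $n$ of distinct items in a data stream. Their main theorem says that the estimate is unbiased and that its relative root mean square error does not depend on $n$. Earlier proofs follow a product martingale or a second moment from $n$ to $n+1$. This note gives a simpler proof in which $n$ stays fixed. The estimate is a sum of item weights, and each weight, as well as the product of the weights of any two items, has mean one. Cutting a square array into one row and two triangles then shows that the squared estimate is a constant times a sum of $n^2$ such terms. The proof needs no generating function, moment recurrence or closed form for the estimator.

## 1 Introduction

A distinct counting algorithm reads a stream once and uses a small memory to estimate how many different items it contains. The answer $n$ may be tiny or huge, so the estimate $\hat n$ should be equally accurate at all scales. Accuracy is measured by the relative root mean square error (RRMSE),

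$$Re(\hat n)=\sqrt{\mathbb E(\hat n/n-1)^2}.$$

Chen, Cao, Shepp and Nguyen (2011) designed S-bitmap for this purpose. It has a parameter $C>1$. Their Theorem 3 states that, with truncation at the top of the range set aside,

$$\mathbb E\hat n=n\qquad\text{and}\qquad Re(\hat n)=(C-1)^{-1/2}. \tag{1}$$

This note derives (1) from the count $n+2\binom n2=n^2$. The weights that make $\hat n$ an unbiased estimate of the number of items also give an unbiased estimate $Q$ of the number of pairs of items. On every run,

$$\hat n^2=\frac{C}{C-1}\,(\hat n+2Q),$$

and taking expectations gives the error formula.

Section 2 reviews the known proofs. Sections 3 and 4 set up the algorithm and its estimator, following Chen et al. Section 5 proves (1), and Section 6 compares the proofs. No result of the cited papers is assumed. Table 1 collects the notation.

| Variable | Meaning |
|---|---|
| $m$ | length of the bitmap |
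| $L_j$ | number of 1s after $j$ distinct items |
| $B$ | the final count $L_n$ |
| $q_k$ | probability that a new item raises the count from $k-1$ to $k$ |
| $w_k$ | the inverse probability $1/q_k$ |
| $T_b,\ t_b$ | number of distinct items needed to reach count $b$, and its mean |

*Table 1: Notation.*

## 2 Background

Once duplicates are filtered out, S-bitmap is an approximate counter of the kind introduced by Morris (1978). Three lines of work on such counters lead to (1).

### 2.1 The product martingale

Chen et al. first solve a recursion to show that their rates give $\operatorname{var}(T_b)=t_b^2/C$. They then check that $a^{-n}\prod_{k\le L_n}(1+(a-1)w_k)$ is a martingale and differentiate its expectation twice at $a=1$. They note that Rosenkrantz (1987) used this martingale argument earlier.

### 2.2 Inverse probability estimators

Weighting an observation by the inverse of its probability goes back to Horvitz and Thompson (1952). Cohen (2014) and Ting (2014) applied the idea to the successive updates of a distinct counting sketch. For a general counter, Csűrös (2009, Theorems 1 and 2) proves unbiasedness and the formula

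$$\operatorname{var}(\hat n)=\mathbb E\sum_{k\le B}(w_k^2-w_k).$$

Pettie, Wang and Yin (2020, Theorem 2) prove the analogue for general sketches. Both obtain the variance formula by comparing two recurrences in $n$. To reach (1), one must then evaluate the sum for the S-bitmap rates.

### 2.3 The second-moment recurrence

The same counter appears in network measurement as CEDAR (Tsidon, Hanniel and Keslassy, 2012). Einziger, Fellman, Friedman and Kassner (2016, Theorem 2) prove that its RRMSE is a constant $\epsilon$. Their estimation function $A_\epsilon(b)$ equals $t_b$ when $\epsilon^2=1/(C-1)$, so their result is (1).

Theirs is the simplest earlier proof I know, and the closest to this one. They derive a recursion for $t_b$ from its closed form and compute the change in $\mathbb E\hat n^2$ caused by one more item. The recursion and unbiasedness reduce that change to $(1+\epsilon^2)(2n+1)$, which they then sum.

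## 3 Self-learning Bitmap

Fix sampling rates $1\ge p_1\ge\dots\ge p_m>0$ and a stream with $n$ distinct items. Each item is hashed to a pair $(S,U)$, uniform on $\{1,\dots,m\}\times[0,1)$. Different items receive independent pairs, and copies of an item receive the same pair.

The algorithm starts with $m$ zero bits and keeps the number $L$ of 1s. An arriving item sets bit $S$ to 1 if that bit is 0 and $U<p_{L+1}$. Otherwise it changes nothing.

Only first appearances matter. After an item has been processed, either its bit is 1 or its value $U$ has failed the threshold test. Bits are never cleared and the threshold never rises, so later copies have no effect.

## 4 Estimation

### 4.1 The Markov chain model

Number the distinct items in order of first appearance. The hash of item $j$ is independent of all earlier hashes. If $k-1$ bits are set, the item therefore finds a zero bit with probability $1-(k-1)/m$, and independently passes the test with probability $p_k$. This proves the following.

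**Theorem 1.** *Let $q_k=(1-(k-1)/m)\,p_k$ for $1\le k\le m$. Then $L_0=0$ and, given any history with $L_{j-1}=k-1$,*

$$L_j=\begin{cases}k&\text{with probability }q_k,\\ k-1&\text{with probability }1-q_k.\end{cases} \tag{2}$$

### 4.2 The estimator

For any chain of the form (2) with $0<q_k\le1$, put

$$w_k=1/q_k,\qquad T_b=\min\{j:L_j=b\},\qquad t_b=\mathbb ET_b.$$

The S-bitmap estimator is $\hat n=t_B$, where $B=L_n$.

**Lemma 1.** $t_b=w_1+\dots+w_b$.

**Proof.** The wait $T_k-T_{k-1}$ exceeds $s$ with probability $(1-q_k)^s$, so its mean is $\sum_{s\ge0}(1-q_k)^s=w_k$. Add these means. $\square$

## 5 Dimensioning rule and analysis

### 5.1 Dimensioning rule

For $C>1$, Chen et al. choose the sampling rates so that

$$q_k=(1+C^{-1})\,r^k,\qquad r=\frac{C-1}{C+1}. \tag{3}$$

Their theorem disregards truncation: as in their proof, the chain (2) uses the rates (3) for every $k\ge1$. Theorem 2 has the same setting, and Corollary 1 treats the finite bitmap.

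Three facts can be read off from (3):

$$w_k=\frac{w_{k-1}}{r}\quad(k\ge2),\qquad w_1=\frac{C}{C-1},\qquad 1+\frac1r=2w_1. \tag{4}$$

### 5.2 Analysis

**Theorem 2** (Chen et al., 2011, Theorem 3). *Under the rule (3), for every $C>1$ and every $n\ge1$,*

$$\mathbb E\hat n=n\qquad\text{and}\qquad Re(\hat n)=(C-1)^{-1/2}.$$

**Proof.** *Count items and pairs.* Give item $j$ the weight $D_j=w_k$ if it raises the count to $k$, and $D_j=0$ if it does not raise the count. Whatever the earlier items did, $D_j$ has conditional mean $q_kw_k=1$, where $k=L_{j-1}+1$. Hence $\mathbb ED_j=1$, and $\mathbb E(D_iD_j)=\mathbb ED_i=1$ for $i<j$. The nonzero weights are exactly $w_1,\dots,w_B$, so

$$\hat n=\sum_{k\le B}w_k=\sum_{j\le n}D_j\qquad\text{and}\qquad Q:=\sum_{k<l\le B}w_kw_l=\sum_{i<j\le n}D_iD_j$$

have means $n$ and $\binom n2$.

*Cut the square.* The number $\hat n^2$ is the sum of the $B\times B$ array with entry $w_kw_l$ in row $k$ and column $l$. Cut the array into three parts, drawn here for $B=4$:

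$$\begin{matrix}\ast&\ast&\ast&\ast\\ \circ&\bullet&\bullet&\bullet\\ \circ&\circ&\bullet&\bullet\\ \circ&\circ&\circ&\bullet\end{matrix}$$

The first row sums to $w_1\hat n$. The triangle $\circ$, where $k>l$, sums to $Q$. The triangle $\bullet$, where $2\le k\le l$, sums to $Q/r$, because moving it up one row multiplies each entry by $r$ and gives the triangle $k<l$. By (4),

$$\hat n^2=w_1\hat n+(1+1/r)\,Q=w_1(\hat n+2Q), \tag{5}$$

with all terms zero if $B=0$. Thus $\mathbb E\hat n^2=w_1\bigl(n+2\binom n2\bigr)=w_1n^2$, and $Re(\hat n)^2=w_1-1=1/(C-1)$. $\square$

**Remark.** The $D_j$ are the inverse probability weights of Cohen and Ting, and it is well known that they are uncorrelated. The equality $\mathbb EQ=\binom n2$ is also implicit in the second derivative taken by Chen et al. As algebra, the first equality in (5) follows from the classical formulas for symmetric functions of a geometric progression (Macdonald, 1995, Section I.2). The contribution here is the proof that combines the pair count with the dissection.

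**Remark.** The proof shows where scale invariance comes from. For any geometric rates $q_k=q_1r^{k-1}$, the first equality in (5) gives

$$\mathbb E\hat n^2=w_1n+(1+1/r)\binom n2.$$

This is proportional to $n^2$ exactly when $1+1/r=2w_1$, the last relation in (4).

A finite bitmap has to stop at some level. Suppose $m>C/2$ and let $K=\lceil m-C/2\rceil$. Chen et al. take $C$ even, in which case no rounding is needed. Their implementation uses $p_k=mq_k/(m+1-k)$ for $k\le K$ and $p_k=p_K$ afterwards. It reports $\tilde n=t_{\min(L_n,K)}$ and is intended for cardinalities up to

$$N=\frac C2\left(r^{-(m-C/2)}-1\right).$$

They observe that this truncation cannot increase the error. The Appendix gives the details.

**Corollary 1.** *The finite bitmap satisfies $Re(\tilde n)\le(C-1)^{-1/2}$ for $1\le n\le N$.*

## 6 Comparison with earlier proofs

Every proof for S-bitmap starts from the model and estimator of Sections 3 and 4. Table 2 lists what the direct proofs of (1) need after that point.

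| Ingredient | Chen et al. | Einziger et al. | This note |
|---|---|---|---|
| Closed form and recursion for $t_b$ | yes | yes | no |
| Variance of $T_b$ | yes | no | no |
| One-step expectations computed | a product with a free parameter | the estimate and its square | $q_kw_k=1$ |
| Second moment obtained by | differentiating twice | solving a recurrence in $n$ | cutting a square and counting pairs |

*Table 2: Ingredients of three proofs.*

Compared with the original proof, both the product martingale and the analysis of $\operatorname{var}(T_b)$ disappear. The general variance formula of Section 2.2 is not needed either.

The proof of Einziger et al. is already short, so the saving over it is smaller. The two arguments are also related, since summing column $b$ of the array down to the diagonal gives their recursion $t_b=w_1+t_{b-1}/r$. The saving is that their second probabilistic calculation, the recurrence for $\mathbb E\hat n^2$, is never set up or solved. The single equality $q_kw_k=1$ does all the probabilistic work, and it holds for arbitrary rates. The dimensioning rule enters only in the deterministic identity (5).

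## 7 Conclusion

Inverse probability weights count both items and pairs without bias. For geometric rates, the squared estimate is a fixed linear combination of these two counts. The S-bitmap rule puts the coefficients in the ratio $1:2$, so the second moment is a multiple of $n^2$ and the relative error is constant.

## Appendix: Proof of Corollary 1

First, the rates satisfy the assumptions of Section 3. We have $1\le K\le m$ and $p_1=1-C^{-1}<1$. If $k<K$, then $m-k>C/2$, so

$$\frac{p_{k+1}}{p_k}=r\left(1+\frac1{m-k}\right)<r\left(1+\frac2{C-1}\right)=1.$$

By Theorem 1, the bitmap count has the transition probabilities (3) until it reaches $K$. Stopped at $K$, it therefore has the same law as the chain of Theorem 2 stopped at $K$. Since $t_b$ increases with $b$, the output $\tilde n$ has the law of $\min(\hat n,t_K)$.

Summing the geometric series in Lemma 1 gives $t_K=\frac C2(r^{-K}-1)\ge N$. For $n\le N$, it follows that

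$$|\min(\hat n,t_K)-n|\le|\hat n-n|.$$

Square, take expectations and apply Theorem 2. $\square$
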